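# Funding Bounties in Decentralised Norm Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of who should pay the bounty in the token mechanism for norm monitoring of Alechina, Halpern, Kash and Logan. A post is bad with probability $b$, checking it costs $\alpha$, and finding a bad post earns $1/b$ tokens, which we take to be an integer. We determine how large $\alpha$ can be if patient agents in a large population, in steady state, are to monitor using a threshold strategy. If one random agent pays the bounty, as in the original mechanism, the critical cost is exactly $2b(1-b)/(1+3b)$. If $1/b$ agents pay one token each, it is $(1-b)/2$. If, in addition, posting fees are never passed to an agent without tokens, it is $1-b$, which is the best possible. The upper bounds hold for every threshold, money supply and cap on balances; the matching equilibria use no cap. Thus the equilibrium theorems claimed for the original mechanism fail when violations are rare, while the other two mechanisms can make strategic violations arbitrarily rare. For systems with enough tokens and a high threshold, we also separate the first two mechanisms in finite populations, without assuming a steady state.

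## 1 Introduction

An open multi-agent system (MAS) cannot rely on fines to pay for norm monitoring, since a violator can return under a new name. Alechina et al. [2016] (AHKL from now on) proposed paying for it with scrip. An agent spends a token to post content, and a volunteer who finds a violation receives a bounty. The supply of tokens is kept constant by passing each fee to a random agent and taking each bounty from a random agent who can afford it.

AHKL claim that, for any monitoring cost below the value of a post, sufficiently patient agents will monitor in an approximate equilibrium. They also simulate a variant in which the bounty is collected one token at a time from many agents. They expected this to leave their results unchanged, but had no proof.

In this paper, we ask how much monitoring effort a bounty can buy, and whether this depends on who pays it. The question arises because passing fees to random agents gives everyone an income. An agent who never monitors receives tokens about as fast as it wants to spend them. The main thing that keeps it from posting for free is its share of the bounties, and in the original mechanism it pays no share until it holds a whole bounty.

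We study large populations in steady state, as AHKL's argument does, and let the designer choose the threshold, the money supply and the cap on balances (possibly none). For patient agents, the critical monitoring costs are as follows.

| Funding rule | Critical cost | $b=0.2$ | $b=0.01$ |
|---|---|---|---|
| One agent pays $1/b$ tokens | $2b(1-b)/(1+3b)$ | 0.2 | 0.019 |
| $1/b$ agents pay one token each | $(1-b)/2$ | 0.4 | 0.495 |
| The same, with fees passed only to token holders | $1-b$ | 0.8 | 0.99 |

The first row shows that AHKL's Theorems 1 and 3 are false for rare violations when read, as intended, with a positive threshold. The second shows that their variant behaves quite differently from the original. The third gives a mechanism that works whenever a checked post is worth more than the check. We also treat the rules between the first two, and carry the results over to strategic violations. Finally, we prove that the variant has approximate equilibria with perfect enforcement in finite populations, provided that $\alpha\le(1-b)/2$.

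## 2 Funding the Bounty

In this section we describe a family of mechanisms that contains both of AHKL's. The game has the following parameters:

- $n$ agents, with time $1/n$ between rounds;
- the probability $b=1/L$ that a post is bad, where $L\ge2$ is an integer;
- the cost $\alpha>0$ of checking a post;
- the discount factor $\delta=e^{-r}\in(0,1)$ per unit of time;
- the *share* $s$, a divisor of $L$;
- a threshold $k\ge1$ and a cap $K\ge k+L-1$ on balances, where $K=\infty$ is allowed.

A round proceeds as follows. All random choices of agents are uniform, and refer to the balances at the start of the round.

1. A poster is chosen. If it has no token, the round ends.
2. The other agents decide whether to volunteer. If none does, the post appears unchecked and no tokens move. Otherwise one volunteer becomes the monitor and incurs cost $\alpha$. The poster's fee of one token goes as a *gift* to another agent with fewer than $K$ tokens.
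3. A post that appears gives the poster utility 1. A checked post that is bad is discarded, and the monitor receives $L$ tokens. These come from a *levy* of $s$ tokens on each of $L/s$ distinct agents, chosen from those other than the poster who hold at least $s$.

A gift or bounty is cancelled if too few agents are eligible, and tokens that would take the monitor above the cap stay with the payers.

AHKL's original mechanism has $s=L$ and their variant has $s=1$. Their cap is $k+L$ in the text and $k+L-1$ in the simulations. The *threshold strategy* is to volunteer exactly when holding fewer than $k$ tokens. A deviating agent may use the whole history.

Let $\gamma=\delta^{1/n}$. Following Kash et al. [2015], we normalise utility to an average per unit of time:
$$U_i=n(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E u_i^t ,$$
where $u_i^t$ is $i$'s utility in round $t$. We write $u=1-b$ for the expected utility of spending a token, and $c=\alpha L$ for the expected cost of earning a bounty.

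### 2.1 Steady States

Suppose that a fraction $p_x$ of the agents hold $x$ tokens, and let $\theta=1-p_0$ be the fraction who can post. In a large population, an eligible agent receives gifts, is levied, and wins bounties at the respective rates
$$\lambda=\frac{\theta}{1-p_K},\qquad \tau=\frac{\theta}{s\sum_{x\ge s}p_x},\qquad \mu=\frac{\theta}{L\sum_{x<k}p_x},\tag{1}$$
where $p_\infty=0$. The balance of a *free rider*, who never volunteers, is then a Markov chain with generator
$$Qf(x)=\lambda 1_{x<K}[f(x+1)-f(x)]+1_{x\ge1}[f(x-1)-f(x)]+\tau1_{x\ge s}[f(x-s)-f(x)].$$
Let $Df(x)=f(\min(x+L,K))-f(x)$ be the change due to a bounty. A *steady state* is a distribution $p$ with finite mean such that the denominators in (1) are positive and $p$ is stationary for $Q+\mu1_{x<k}D$. Its mean is the money supply per agent.

An agent facing these rates solves a discounted Markov decision problem. By standard results [Puterman, 1994], its value $V$ is the unique bounded solution of
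$$rV(x)=u1_{x\ge1}+QV(x)+\mu\,(DV(x)-c)^+.\tag{2}$$
Define the *regret* of the steady state to be
$$R=r\sum_xp_xV(x)-(u-\alpha)\theta .$$

**Lemma 1:** *Fix all parameters except $n$, and fix a steady state $p$. Suppose that the initial balances are assigned to the agents in uniformly random order, and that their empirical distribution tends to $p$ as $n\to\infty$. If all agents use the threshold strategy, their utility tends to $(u-\alpha)\theta$, and the most that one agent can gain by deviating tends to $R$.*

The proofs of this lemma and of the theorems can be found in Section 6.

We call a steady state an *equilibrium* if $R=0$. By Lemma 1, this means that for every $\epsilon>0$ the threshold strategies form an $\epsilon$-Nash equilibrium for all large $n$. Averaging (2) over $p$ and using stationarity gives
$$R=\mu\sum_xp_x\Big[(DV(x)-c)^+-1_{x<k}(DV(x)-c)\Big].\tag{3}$$
Every $p_x$ is positive, because the chain is irreducible. So $p$ is an equilibrium exactly when $DV(x)\ge c$ for $x<k$ and $DV(x)\le c$ for $x\ge k$.

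We say that the cost $\alpha$ is *sustainable* if, for every $\delta$ sufficiently close to 1, there is an equilibrium for some $k$ and $K$. It is *efficiently sustainable* if, for each such $\delta$, there are equilibria with $\theta$ arbitrarily close to 1. All our efficient equilibria use $k=1$ and $K=\infty$.

As a check on the model, consider $s=1$. Then $\tau=1$, and equating the flows between $\{0,\dots,x\}$ and its complement gives
$$2p_{x+1}=\lambda p_x+\mu\sum_{y=\max(0,x-L+1)}^{\min(x,k-1)}p_y\qquad(0\le x<K).$$
For AHKL's simulation parameters ($k=L=5$, $K=9$, mean 2), this has a numerical solution with $\lambda\approx0.582$ and $\mu\approx0.142$. Its Euclidean distance from the truncated geometric steady state for $s=L$ is about 0.15. AHKL measured 0.152.

### 2.2 Unintentional Violation

We start with the original mechanism. To see what to expect, suppose that almost everyone can post, so that gifts arrive at rate 1. Below $L$, a free rider's balance is a symmetric random walk. Starting from 0, it reaches $L$ after expected time $L(L+1)/2$, of which time $L$ is spent without a token.

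The free rider therefore loses posts worth $uL$. In return, it avoids monitoring costs of $\alpha L(L+1)/2$, and ends up with tokens that would have cost $\alpha L$ to earn. The two sides balance when $\alpha=2u/(L+3)$. Our first result shows that no choice of threshold, cap or money supply does better.

**Theorem 1:** *Let $s=L$. Every $\alpha<2u/(L+3)$ is efficiently sustainable. Conversely, every equilibrium, for any $k$, $K$ and $\delta$, satisfies*
$$\alpha\le\frac{2u}{L+3}+ruL\qquad\text{and}\qquad\alpha\le\frac{2u}{L^{1/3}}.$$
*In particular, no $\alpha>2u/(L+3)=2b(1-b)/(1+3b)$ is sustainable.*

The second inequality does not involve $\delta$. For a fixed cost and sufficiently rare violations, there is no equilibrium at any discount factor. Insisting on the tight cap $K=k+L-1$ loses less than a factor of two: we show that it still sustains every $\alpha<u/(L+2)$.

AHKL's argument takes over from Friedman et al. [2006] the claim that the best-reply map has a positive fixed point when agents are patient. This is the step that fails. In the earlier model, an agent who stops working eventually stops being served. Here it goes on posting.

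Now suppose that the bounty is collected one token at a time. An agent's last token is as likely to be levied as to be spent, so an extra token is worth at most $u/2$. A check earns one token in expectation.

**Theorem 2:** *Let $s=1$. Every $\alpha<u/2$ is efficiently sustainable. Conversely, for any $k$, $K$ and $\delta$, every steady state has $R>\theta(\alpha-u/2)$, so there is no equilibrium if $\alpha\ge u/2$.*

Between these two extremes, the critical cost is asymptotic to $2u/s$ as $s$ grows, uniformly in the size of the bounty.

**Theorem 3:** *Let $s$ be any divisor of $L$. Every $\alpha<2u/(1+\sqrt s)^2$ is efficiently sustainable. Conversely, for any $k$, $K$ and $\delta$, every steady state has*
$$R\ge\theta\Big(\alpha-\frac{2u}{s+1}-rus\Big).$$

Note that when $\alpha>2u/(s+1)$, the failure cannot be absorbed into the $\epsilon$ of an approximate equilibrium. Unless almost no one can post, a patient agent gains an amount bounded away from zero, whatever the threshold.

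### 2.3 Restricting Gifts

The remaining factor of two has a simple source. When $s=1$ and almost everyone can post, gifts and levies cancel on average for an agent who holds tokens. An agent with none receives gifts and pays no levy, so it is subsidised.

The *restricted mechanism* removes this subsidy. It has $s=1$ and no cap, and each fee goes to a random other agent *who already holds a token*. In $Q$, the gift rate $\lambda1_{x<K}$ is replaced by $1_{x\ge1}$. The definitions, Lemma 1 and its proof are otherwise unchanged.

**Theorem 4:** *In the restricted mechanism, every $\alpha<u$ is efficiently sustainable.*

No funding rule or cap can sustain $\alpha>u$ while every post is checked. The agents' average utility would be negative, and each can secure at least zero by never volunteering. The restriction is also natural in an open system, since a new identity now receives no tokens until it has found a violation.

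### 2.4 Strategic Violation

In AHKL's strategic setting, a poster holding a token chooses between a good post, worth 1, and a bad post, worth $\kappa>1$ if it appears. A check is then called with probability $q=1-1/\kappa$, in which case the round continues as above. Otherwise the post appears and no tokens move. Agents are asked to submit bad posts with a probability $\beta=1/L$ chosen by the designer. (AHKL adjust $q$ if the observed rate drifts from $\beta$. We hold it at its equilibrium value.)

Both kinds of post have expected utility 1, so the poster is indifferent. Its choices affect the rest of the system in only a fraction $1/n$ of the rounds. Token movements and monitoring costs all occur at $q$ times their former rates, so (2) becomes
$$rV=1_{x\ge1}+q\big[QV+\mu(DV-c)^+\big].$$
This is (2) with $u=1/q$ and with $r/q$ in place of $r$. Our proofs use only that $u$ and $r$ are positive. They therefore apply with these substitutions, and with normalised utilities multiplied by $q$.

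**Corollary 1:** *In the strategic setting, with target $\beta=1/L$:*

1. *If $s=L$, then $\alpha$ is sustainable if $\alpha q<2\beta/(1+3\beta)$, and is not if $\alpha q>2\beta/(1+3\beta)$. At every discount factor, an equilibrium requires $\beta\ge(\alpha q/2)^3$.*
2. *If $s=1$, then $\alpha$ is sustainable if and only if $\alpha q<1/2$, whatever $\beta$ is.*
3. *In the restricted mechanism, every $\alpha<1$ is efficiently sustainable, for every $\kappa$ and $\beta$.*

For example, if $\alpha=0.1$ and $\kappa=2$, the original mechanism needs patient agents to make at least one submission in 37 a bad one. Either of the other mechanisms can make the rate as small as the designer wishes, provided that the agents are patient enough.

## 3 Finite Populations

The results so far concern systems that start near a steady state. In this section we drop that assumption. We also use AHKL's cap, and keep the money supply below the threshold. A volunteer then exists in every round, so enforcement in the unintentional setting is perfect.

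**Theorem 5:** *Suppose that each agent starts with $m\ge L$ tokens, and that $k\ge4m$, $K=k+L$ and $n>K$. Let*
$$\eta=\frac{4L+6}{m}+\frac{4m}{k}+rm .$$

1. *If $s=1$ and $\alpha\le u/2$, the threshold strategies form a $u\eta$-Nash equilibrium. Every submitted post is checked, and each agent has utility at least $(u-\alpha)(1-\eta)$.*
2. *For any $s$ and any $\alpha\le u$, an agent gains at least $\alpha-2u/(s+1)-u\eta$ by never volunteering.*

We can make $\eta$ as small as we like by choosing $m$, then $k$, then $\delta$. The bounds then hold for all larger discount factors and all $n>K$. So, for normalised utilities and $\alpha\le u/2$, AHKL's variant has the approximate equilibria that they claimed for the original. With the same parameters, a free rider in the original mechanism saves almost its entire monitoring cost when $b$ is small.

## 4 Related Work

The game and the mechanisms with $s=L$ and $s=1$ are due to Alechina et al. [2016], and our theorem numbers for AHKL refer to that version. The work later appeared in journal form [Alechina et al., 2018] and was extended to norms whose violation is a matter of judgement [Alechina et al., 2017]. We do not analyse the extension.

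The analysis of scrip systems through threshold strategies and a single-agent decision problem comes from Friedman et al. [2006] and Kash et al. [2015]. The closest precedent for our negative results is the observation of Kash et al. [2012] that altruists, by providing service for free, can destroy the incentive to earn scrip. In our setting the mechanism supplies the free service itself, in an amount set by the share $s$. Humbert et al. [2011] study scrip systems in which several agents are hired for one job. Our arguments do not need the reversibility on which AHKL rely. Lemma 1 follows the fluid-limit method of Kurtz [1970].

It is well known in monetary economics that transfers can weaken the incentive to earn money. Deviatov and Wallace [2001] study random gifts and losses of indivisible money. Rocheteau et al. [2018] show that regressive transfers can do better than lump-sum ones, and our restricted mechanism is a regressive rule in this sense. Elokda et al. [2022] study payment and redistribution rules in karma economies. These papers do not consider the funding of rare, large rewards, which is what gives rise to the dependence on $s$.

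## 5 Conclusion

We have shown that the rule for recycling tokens decides how much monitoring a scrip mechanism can support. In large populations in steady state, a single payer sustains only costs of order $b$. Spreading the levy sustains half the expected value of a post, and restricting gifts sustains all of it.

We have not determined the exact critical cost for $1<s<L$, or for a single payer under the tight cap. Nor have we shown that the steady states we construct attract every initial distribution, although Theorem 5 does not need this. We leave these questions to future work.

## 6 Appendix: Proofs

### 6.1 The Large-Population Limit

**Proof of Lemma 1:** Let $P^t\in\ell^2$ be the empirical distribution of balances after $t$ rounds. For a distribution $y$ near $p$, let $\Psi(y)$ be its rate of change under $Q+\mu1_{x<k}D$, with the rates computed from $y$ by (1). Each rate depends on finitely many coordinates of $y$, has a denominator that is positive at $p$, and multiplies a bounded linear operator. So $\Psi$ is Lipschitz on a small ball $B$ around $p$, and $\Psi(p)=0$.

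Let agent $i$ use any strategy. Fix $t_0$, and let $S$ be the first round with $P^t\notin B$ or $t\ge nt_0$. Before $S$, each participant in a round is drawn from a pool of $\Omega(n)$ agents. With probability $1-O(1/n)$, the participants are distinct and do not include $i$. Hence
$$\mathbb E[P^{t+1}-P^t\mid\text{history}]=\Psi(P^t)/n+O(n^{-2}),\qquad\|P^{t+1}-P^t\|=O(1/n).$$
The martingale part of $P$, stopped at $S$, therefore has second moment $O(1/n)$. By the inequalities of Doob and Gronwall, $\max_{t\le S}\|P^t-p\|\to0$ in probability, uniformly over $i$'s strategies. In particular, $S\ge nt_0$ with probability $1-o(1)$.

Let $x^t$ be $i$'s balance, and let $a_t$ be the conditional probability that $i$ volunteers if another agent submits a post. For $t<S$,
$$n\,\mathbb E\big[u_i^t+\gamma V(x^{t+1})-V(x^t)\mid\text{history}\big]=\big[u1_{x\ge1}+QV+\mu a_t(DV-c)-rV\big](x^t)+O\big(\|P^t-p\|+\tfrac1n\big).$$
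By (2), the bracket on the right is at most 0. It equals 0 if $i$ volunteers exactly when $DV\ge c$.

Multiply by $\gamma^t/n$ and sum over $t<S$. The expected discounted utility after $S$ is at most $O(\mathbb E\gamma^S)=O(e^{-rt_0})+o(1)$, and it is nonnegative if $i$ stops volunteering. The term $\mathbb E\gamma^SV(x^S)$ obeys the same bound. Now let $n\to\infty$ and then $t_0\to\infty$. Since $n(1-\gamma)\to r$, the supremum of $U_i$ tends to $r\sum_xp_xV(x)$.

If everyone uses the threshold strategy, then by symmetry $U_i$ is the discounted average of the total utility in a round. This total is bounded, and before $S$ it has conditional mean $(u-\alpha)(1-P^t_0)$. So $U_i\to(u-\alpha)\theta$. ∎

### 6.2 The Upper Bounds

Fix a steady state. We have
$$0\le V(0)\le V(x)\le u/r.\tag{4}$$
The outer inequalities are immediate. For the middle one, an agent can free ride until its balance is 0, earning the largest possible flow $u$ until then, and play optimally afterwards.

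Define $a$ by $rV(0)=(u-a)\theta$. By (4) and the definition of $R$,
$$\alpha-R/\theta\le a\le u.\tag{5}$$
The key step is to bound the value of the tokens that are too few to be levied.

**Lemma 2:** *Let $1\le j\le s$, and suppose that $a'=a-ruj>0$. Then, for some $\sigma\in(0,j]$,*
$$V(j)-V(0)\le\sigma\Big(u-\frac{a'(j+1)}2\Big).$$

**Proof:** Let $d_x=V(x)-V(x-1)$ for $x\ge1$, and let $d_0=u$. For $0\le x<j$, neither the levy nor the cap applies in $Q$. Dropping the last term of (2) gives $rV(x)\ge u+\lambda d_{x+1}-d_x$. If $d_1,\dots,d_x\le u$, then $rV(x)\le(u-a)\theta+rux$, and so
$$\lambda d_{x+1}\le d_x-u+(u-a)\theta+rux.\tag{6}$$
In both cases below, (6) implies $d_{x+1}\le u$, so by induction it holds for all $x<j$.

First suppose that $\lambda\le1$. Since $\theta\le\lambda$ and $a\le u$, (6) gives
$$\lambda(d_{x+1}-u+a)\le d_x-u+rux .$$
We claim that $d_x\le u-a-a'(x-1)$ for $1\le x\le j$. Taking $x=0$ in the display gives the claim for $d_1$. If the claim holds for $x<j$, the right side is at most $-a'x<0$. Dividing by $\lambda\le1$ gives the claim for $x+1$. Thus $d_x\le u-a'x$, and summing proves the lemma with $\sigma=j$.

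Now suppose that $\lambda>1$. Since $\theta\le1$, (6) gives $\lambda d_{x+1}\le d_x-a'$. Hence $d_x\le u\lambda^{-x}-a'\sum_{y=1}^x\lambda^{-y}$, and
$$V(j)-V(0)\le\sum_{x=1}^j\lambda^{-x}\big(u-a'(j+1-x)\big).$$
The first factor decreases in $x$ and the second increases. Chebyshev's sum inequality gives the lemma with $\sigma=\sum_{x=1}^j\lambda^{-x}$. ∎

**The converse in Theorem 3.** Since $V(j)\ge V(0)$, Lemma 2 gives $a'\le2u/(j+1)$. This also holds trivially if $a'\le0$. By (5),
$$R\ge\theta\Big(\alpha-\frac{2u}{j+1}-ruj\Big)\qquad(1\le j\le s).\tag{7}$$
Take $j=s$. ∎

**The converse in Theorem 1.** In equilibrium, $\alpha\le a\le u$ by (5), and $V(L)-V(0)\ge\alpha L$ by (3). The first inequality of the theorem is trivial if $\alpha\le ruL$. Otherwise, apply Lemma 2 with $j=L$. The bracket in the lemma must be positive, and $\sigma\le L$, so
$$\alpha\le u-(\alpha-ruL)\frac{L+1}2 .$$
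Rearranging gives $\alpha\le2u/(L+3)+ruL$.

For the second inequality, suppose that $\alpha>2uL^{-1/3}$. Then $L>8$, since $\alpha\le u$. By (4), $\alpha L\le u/r$, so $r<L^{-2/3}/2$. Applying (7) with $R=0$ and $j=\lfloor2L^{1/3}\rfloor\le L$ gives $\alpha<uL^{-1/3}+uL^{-1/3}$, a contradiction. ∎

**The converse in Theorem 2.** Here $\tau=1$. Drive two copies of the decision problem, started at $x+1$ and $x$, with the same Poisson clocks. The first plays optimally, and the second volunteers exactly when the first does. Their balances differ by 1 until they merge, and their monitoring costs are equal.

Their utilities differ only while the balances are $(1,0)$. In that state they merge at rate at least 2, through a post or a levy. They merge at most once, so the expected total time in that state is at most $1/2$. Because of discounting, $V(x+1)-V(x)<u/2$. Thus $DV<Lu/2$ everywhere, and (3) gives
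$$R\ge\mu\sum_{x<k}p_x\,(c-DV(x))>\theta(\alpha-u/2).\qquad∎$$

### 6.3 Constructing the Equilibria

Take $k=1$ and $K=\infty$. For the moment, treat $\lambda\in[1/2,1]$ and $\tau\in[1/(2s),2]$ as free parameters of $Q$. Let $T$ be the time at which a free rider first has no tokens, and define
$$h_x=\mathbb E_xT,\qquad\varphi_x=\mathbb E_xe^{-rT},\qquad H_x=(1-\varphi_x)/r .$$
The chain has bounded jumps and rates, and its drift is at most $-1/2$ at every $x\ge s$. From below $s$, it reaches 0 within unit time with probability bounded away from zero. So, for each starting point, $T$ has exponential tails uniformly in $(\lambda,\tau)$. It follows that $h_x$ and $H_x$ are continuous in $(\lambda,\tau)$, and that $H_x\to h_x$ as $r\to0$.

**Lemma 3:** *If $y$ is a multiple of $s$, then $h_{x+y}\le h_x+h_y$ and $H_{x+y}-H_x\le\varphi_xH_y$.*

**Proof:** Run copies from $x$ and $x+y$ with the same clocks. Until the lower copy reaches 0, their difference stays in $\{0,s,\dots,y\}$, because it changes only when a levy affects the upper copy alone. In particular, adding a multiple of $s$ to the starting point stochastically increases $T$.

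When the lower copy reaches 0, the upper one is in $\{0,s,\dots,y\}$. Its remaining time is therefore stochastically at most the time from $y$. This gives the first inequality. It also gives $\varphi_{x+y}\ge\varphi_x\varphi_y$, which is the second. ∎

**Lemma 4:** *Let $\lambda=1$ and $w=h_s/s$. Then*
$$1+h_1=\frac{s+1+2w}2,\qquad\frac L{s\tau}\le h_L\le\frac L\tau .$$
*Moreover, $w\le\sqrt s$ if $\tau\ge1/s$.*

**Proof:** For $0<x<s$, the second difference of $h$ is $-1$. So $h_x=x(s-x)/2+xw$ for $0\le x\le s$, which gives the first claim. Dynkin's formula for the balance itself gives
$$x=s\tau\,\mathbb E_x[\text{time spent at or above }s\text{ before }T],\tag{8}$$
and hence $h_L\ge L/(s\tau)$.

Start the chain at $s$, and let $g_y$ be the expected time it spends at $y$ before $T$. Upward steps have size 1, and the rates are the same at all $y\ge s$. Each step from $y\ge s$ to $y+1$ is therefore followed by the same expected time $z$ at $y+1$ before the chain next falls below $y+1$. So $g_{y+1}=zg_y$ for $y\ge s$, and $0<z<1$ because $\sum_y g_y$ is finite.

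Balancing the entries to and exits from $s+1$ gives $(2+\tau)z=1+z^2+\tau z^{s+1}$, that is,
$$(1-z)^2=\tau z(1-z^s).\tag{9}$$
By (8), $g_s/(1-z)=1/\tau$. So the expected time spent at positive multiples of $s$ is
$$\frac{g_s}{1-z^s}=\frac z{1-z}.$$

Now let $f(x)=j(s-j)$, where $j=x\bmod s$. A levy does not change $f$, so $Qf(x)=-2+2s1_{j=0}$ for $x\ge1$. Dynkin's formula from $s$ gives $0=-2h_s+2sz/(1-z)$. Thus $w=z/(1-z)$, and (9) becomes
$$\frac1w=\tau\,\frac{1-z^s}{1-z}=\tau(1+w)(1-z^s).$$
In particular $w\le1/\tau$, and Lemma 3 gives $h_L\le Lw\le L/\tau$.

Finally, $z^{-s}=(1+1/w)^s\ge1+s/w$, so $1-z^s\ge s/(s+w)$. If $\tau\ge1/s$, then $1/w\ge(1+w)/(s+w)$, which says that $w^2\le s$. ∎

The next lemma also covers the restricted mechanism. We write $\lambda_0$ for the gift rate at balance 0, which is 0 in that mechanism and $\lambda$ otherwise.

**Lemma 5:** *A steady state with $k=1$, $K=\infty$ and rates in the ranges above is an equilibrium if*
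$$0\le\Delta\le\frac{cr}3,\qquad\text{where}\quad\Delta=\frac{uH_L-c(1+\lambda_0H_1)}{1+\lambda_0H_1+\mu H_L}.$$

**Proof:** Let
$$C=\frac{u+\mu c}{1+\lambda_0H_1+\mu H_L},\qquad W(x)=\frac{u-C}r+CH_x .$$
For $x\ge1$ we have $QH=rH-1$, and so $rW=u+QW$. At 0, the choice of $C$ gives $rW(0)=QW(0)+\mu(DW(0)-c)$ and $DW(0)=CH_L=c+\Delta\ge c$.

From $x\ge1$, the chain cannot reach 0 before the posting clock or the levy clock rings. These have total rate at most 3, so $\varphi_x\le3/(3+r)$. By Lemma 3,
$$DW(x)\le\varphi_x(c+\Delta)\le c .$$
So $W$ is a bounded solution of (2). Hence $V=W$, and $R=0$ by (3). ∎

**Existence in Theorems 1–3.** We first construct steady states with $\theta$ close to 1. Put $\lambda=\theta$, and consider
$$G(\theta,\tau)=(1-\theta)h_1+h_L/L .$$
By Lemma 4, $G(1,1/(2s))\ge2$ and $G(1,2)\le1/2$. By continuity, for every $\theta<1$ close enough to 1 there is a $\tau(\theta)\in[1/(2s),2]$ with $G=1$.

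Put $\mu=\theta/(L(1-\theta))$, and let $p$ be the stationary distribution of $Q+\mu1_{x=0}D$. It exists and has finite mean because of the negative drift. Decomposing the chain into excursions from 0 gives
$$\frac{1-p_0}{p_0}=\lambda h_1+\mu h_L=\frac{\theta\,G}{1-\theta}=\frac\theta{1-\theta},$$
so $p_0=1-\theta$. The mean drift under $p$ is zero, so
$$\lambda+L\mu p_0=\theta+s\tau\sum_{x\ge s}p_x .$$
The left side is $2\theta$, which gives $s\tau\sum_{x\ge s}p_x=\theta$. Thus all of (1) holds, and $p$ is a steady state.

Choose a sequence $\theta\to1$ along which $\tau(\theta)$ converges, say to $\tau^*$. At $(\lambda,\tau)=(1,\tau^*)$ we have $h_L=L$. By Lemma 4, $\tau^*\ge1/s$, and so $w\le\sqrt s$. If $s=L$, then $w=h_L/L=1$.

Suppose that $\alpha<2u/(s+1+2w)$. By Lemma 4, this says that $uh_L>c(1+h_1)$ at $(1,\tau^*)$. So $uH_L>c(1+H_1)$ there for all sufficiently small $r$. Fix such an $r$. Along our sequence, the numerator of $\Delta$ has a positive limit, while $\mu H_L\to\infty$. Thus Lemma 5 applies to all but finitely many of these steady states.

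The bound $w\le\sqrt s$ now gives Theorem 3, whose case $s=1$ gives Theorem 2. The equality $w=1$ gives Theorem 1. ∎

**Proof of Theorem 4.** At positive balances, the gift and levy rates are both 1. The drift is $-1$, so $h_L=L$. For any $\theta\in(0,1)$, put $\mu=\theta/(L(1-\theta))$. The stationary distribution satisfies $(1-p_0)/p_0=\mu L$, so $p_0=1-\theta$ and we have a steady state.

Since $\lambda_0=0$, the numerator of $\Delta$ is $uH_L-\alpha L$. It does not depend on $\theta$, and it is positive for small $r$ if $\alpha<u$. Lemma 5 then applies to all $\theta$ sufficiently close to 1. ∎

**The tight cap.** Let $s=K=L$ and $k=1$. The uniform distribution on $\{0,\dots,L\}$ gives $\lambda=\tau=\mu=1$. The balance is then a symmetric walk on a cycle of length $L+1$, so this is a steady state.

The function $H$ is concave and satisfies $H_x=H_{L+1-x}$, so $H_x\ge H_L$ for $1\le x\le L$. The function $W$ from Lemma 5 therefore has $DW(x)\le0$ for $x\ge1$, and it solves (2) whenever $uH_L\ge c(1+H_1)$. Since $h_1=h_L=L/2$, this holds for small $r$ if $\alpha<u/(L+2)$. ∎

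### 6.4 Proof of Theorem 5

For a bounded process $Y$, write $\langle Y\rangle=(1-\gamma)\sum_t\gamma^t\,\mathbb EY_t$ and $\partial Y_t=Y_{t+1}-Y_t$. Summation by parts and the inequality $n(1-\gamma)\le r$ give
$$-r(Y_0-\min Y)\le n\langle\partial Y\rangle\le r(\max Y-Y_0).\tag{10}$$

Fix an agent $i$. Let $I$ indicate that $i$ holds a token, let $N$ be the number of agents who do, and let $Z=1-N/n$. At most $n/4$ agents hold $k$ or more tokens, and $n\ge6$. So whatever $i$ does, there is always a volunteer. Since $K=k+L$, no monitor using the threshold strategy overflows the cap.

Let $\lambda_t/n$ be the conditional probability that $i$ receives a gift in round $t$. At most $nm/k\le2(n-1)m/k$ agents are at the cap, so
$$\lambda_t\le\frac1{1-2m/k}\le1+\frac{4m}k.\tag{11}$$
If $i$ is below the cap, then also
$$\lambda_t\ge\frac{N-1}{n-1}\ge1-2Z.\tag{12}$$

*Few agents are without tokens.* Suppose that $i$ either uses the threshold strategy or never volunteers. We claim that
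$$\langle Z\rangle\le(2L+3)/m.\tag{13}$$
Let $x$ be the vector of balances, $\xi$ its change in a round, and $\Phi=\|x\|^2$. Condition on a poster $j$ with $x_j\ge1$, and let $A=(nm-x_j)/(n-1)$ be the mean balance of the others.

The recipient of the gift has expected balance at most $A$, and each payer has expected balance at least $A$. The monitor has expected balance at most $(nm-x_j)/(n-2)$, even if $i$ does not volunteer. This is at most $A+1$, because $n\ge m+3$. Therefore
$$\mathbb E[x\cdot\xi]\le A-x_j+bL=\frac{n(m-x_j)}{n-1}+1,\qquad\mathbb E\|\xi\|^2\le4+2b(L^2+Ls)\le4+4L .$$
Each holder posts with probability $1/n$, and $\sum_{j:x_j\ge1}(m-x_j)=-nmZ$. Hence $\mathbb E[\partial\Phi\mid x]\le-2mZ+4L+6$. Since $\Phi$ starts at its minimum, (10) gives $\langle\partial\Phi\rangle\ge0$, and (13) follows.

By symmetry, if everyone uses the threshold strategy, each agent has utility
$$(u-\alpha)(1-\langle Z\rangle).\tag{14}$$

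*Part 1.* Let $i$ use any strategy, and let $y_t/n$ be the conditional probability that it monitors in round $t$. We always have $N\ge nm/K>L$. So, if $i$ holds a token, it is levied with probability
$$\frac{N-1}n\cdot b\cdot\frac L{N-1}=\frac1n .$$
It pays a fee with the same probability, and each check earns it at most one token in expectation. By (11), the conditional mean of $n\,\partial x_i$ is at most $1+4m/k-2I+y_t$. By (10),
$$\langle y\rangle\ge2\langle I\rangle-1-4m/k-rm .$$
Since $u\ge2\alpha$, it follows that
$$U_i=u\langle I\rangle-\alpha\langle y\rangle\le(u-2\alpha)\langle I\rangle+\alpha\Big(1+\frac{4m}k+rm\Big)\le u-\alpha+\alpha\Big(\frac{4m}k+rm\Big).$$
Comparing this with (13) and (14) proves Part 1.

*Part 2.* Let $i$ never volunteer, and let $F(x)=x(s-x)^+/(s+1)$. Then $0\le F\le s/4$, and consecutive values of $F$ differ by at most 1. Also $F(1)-F(0)=(s-1)/(s+1)$, and the second difference of $F$ is $-2/(s+1)$ for $0<x<s$.

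If $x_i<s$, then $i$ cannot be levied, so by (11) and (12),
$$I+n\,\mathbb E[\partial F(x_i)\mid x]\ge\frac{s-1}{s+1}-|\lambda_t-1|\ge\frac{s-1}{s+1}-2Z-\frac{4m}k .$$
If $x_i\ge s$, then $I=1$ and $F(x_i)=0$, so the left side is at least 1 and the final bound holds again. Averaging, and using (10), (13) and $s\le m$, gives
$$\langle I\rangle\ge\frac{s-1}{s+1}-\eta .$$
So $U_i=u\langle I\rangle\ge u-2u/(s+1)-u\eta$. By (14), the threshold strategy gives at most $u-\alpha$. ∎
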